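# A Short Derivation of the Inclusion Boundary Neighbourhood for Markov Equivalence Classes of Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Auvray and Wehenkel described the inclusion boundary of a Markov equivalence class in terms of its essential graph. Their derivation rests on Meek's conjecture and on the chordal structure of essential graphs. We give a short proof that assumes neither. Beyond the definition of d-separation, it needs only the Verma–Pearl criterion for equivalence. We prove Meek's conjecture itself by an insertion sort of the vertices, and we replace the theory of chordal graphs by an induction on sinks. We also show that the published test for the addition of an edge lacks a hypothesis, and we prove its corrected form.

## 1 INTRODUCTION

A greedy search among Markov equivalence classes must be able to list and score the neighbours of the current class. In the *inclusion boundary* neighbourhood, two classes are neighbours when the independences of one strictly contain those of the other and no class lies between them. The main result of [Auvray and Wehenkel, 2002], cited below as [AW], reads these neighbours off the essential graph (lemma 4.1 and theorems 4.8, 4.12 and 4.15 there). Related descriptions appear in [Chickering, 2002] and [Studený, 2005]. The proof has two halves, and we simplify both.

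The first half shows that neighbouring classes have members differing by a single arrow. This follows from the conjecture of [Meek, 1997], proved in a special case in [Kočka *et al.*, 2001] and in general in [Chickering, 2002]. The work closest to ours is [Peña, 2011a; 2011b], which gives other proofs by exchanging consecutive vertices of an ordering, following [Matzkevich and Abramson, 1993]. The general proofs start from the sparser graph and add arrows. They must show that no addition destroys an independence of the denser graph, which takes a long case analysis of walks under arbitrary conditioning sets.

We start from the denser graph instead. All walks then lie in one fixed graph, and each step involves one conditioning set, up to the two exchanged vertices. The case analysis reduces to lemma 3.1. The graphs that we attach to orderings come from [Verma and Pearl, 1988; Raskutti and Uhler, 2018]. Their behaviour under exchanges is studied in [Solus *et al.*, 2021; Lam *et al.*, 2022], where Chickering's theorem is an input. The new ingredient is the choice of the exchange.

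The second half translates the one-arrow changes into conditions on the essential graph. For this, [AW] use the structure theorem of [Andersson *et al.*, 1997], chordal graphs, perfect orderings and maximum cardinality search. We use only the list of possible parent sets of a vertex, which we derive from scratch.

One statement has to be changed. The sufficiency part of theorem 4.15 of [AW] fails on a path with four vertices. We prove it with the missing hypothesis, which is the clique condition of [Chickering, 2002].

Section 2 fixes the notation and proves the auxiliary lemmas. Section 3 defines the neighbourhood and proves Meek's conjecture. Section 4 states and proves the main theorem, section 5 draws its consequences for learning, and section 6 concludes.

## 2 PRELIMINARIES

### 2.1 GRAPHICAL NOTIONS

Graphs have a finite vertex set $V$, and each edge is either an *arrow* $u\to v$ or a *line* $u-v$. We write $pa_G(v)=\{u : u\to v\in G\}$ and $ne_G(v)=\{u : u-v\in G\}$. A set of vertices, possibly empty, is *complete* if its elements are pairwise adjacent. A path $v_0,\dots,v_k$ is *semi-directed* if each step is $v_i\to v_{i+1}$ or $v_i-v_{i+1}$. A *v-structure* $(h,\{s,t\})$ is a configuration $s\to h\leftarrow t$ with $s,t$ distinct and non-adjacent. The symbol $\subset$ denotes strict inclusion.

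In a directed acyclic graph (DAG), a *sink* is a vertex without children, and $u$ is an *ancestor* of $v$ if a directed path of positive length leads from $u$ to $v$. An ordering of $V$ is *topological* if all arrows point forward in it. A *consistent extension* of a graph $G$ is a DAG that contains the arrows of $G$ and has the same adjacencies and v-structures.

### 2.2 BAYESIAN NETWORKS

A *walk* in a DAG may repeat vertices and edges. An inner occurrence of a vertex is a *collider* if the edges before and after it both point to it. A walk is *$S$-open* if its colliders are in $S$ and its other inner occurrences are not. Nothing is required of its ends.

For disjoint sets $X,X',S$, the statement $X\perp X'\mid S$ belongs to $I(G)$ if no $S$-open walk of $G$ joins $X$ to $X'$. This is the standard walk form of d-separation [Studený, 1998]. Following a walk up to its first collider, or to its end if there is none, gives:

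> $(*)$ If an $S$-open walk from $u$ to $v$ starts with an arrow out of $u$, then $u$ is an ancestor of a vertex of $S\cup\{v\}$.

Given an ordering $\sigma$ of $V$, let $pre(v)$ be the set of vertices before $v$. Define the DAG $G_\sigma$ by
$$u\to v\in G_\sigma \iff u\in pre(v)\text{ and a } pre(v)\text{-open walk of } G \text{ joins } u \text{ and } v.$$
Any walk between $u$ and $v$ contains a subwalk between them in which neither is an inner vertex. For $u\in pre(v)$, the condition therefore says that $u\perp v\mid pre(v)\setminus\{u\}$ is not in $I(G)$. In particular, $G_\sigma$ depends only on $\sigma$ and $I(G)$.

**Lemma 2.1** *Let $\sigma$ be a topological ordering of a DAG $H$. Then $H_\sigma=H$. If $G$ is a DAG with $I(H)\subseteq I(G)$, then every arrow of $G_\sigma$ is in $H$.*

**Proof.** An arrow is an open walk, so $H_\sigma$ contains $H$. Conversely, take a $pre(v)$-open walk of $H$ from $v$ to some $u\in pre(v)$. By $(*)$, it starts with $v\leftarrow w$. This occurrence of $w\in pre(v)$ is not a collider, so it is the end $u$. Hence $H_\sigma=H$. Finally, $I(H)\subseteq I(G)$ implies that every arrow of $G_\sigma$ is in $H_\sigma$. ∎

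### 2.3 EQUIVALENCE OF DAGS

Two DAGs $G,H$ are *equivalent* if $I(G)=I(H)$. The following is the only theorem that we assume.

**Theorem 2.2** [Verma and Pearl, 1990] *Equivalence of two DAGs amounts to equality of their adjacencies and of their v-structures.*

The *essential graph* $E$ of a class $[E]$ has an arrow where all members of the class agree on the orientation, and a line where they disagree. We write $I(E)$ for their common set of independences. By theorem 2.2, the arrows of a v-structure of any member are arrows of $E$. Thus:

> $(\dagger)$ If $u-v\in E$ and some member contains $u\to v\leftarrow w$ with $w\neq u$, then $u$ and $w$ are adjacent.

The next lemma plays the part that the theorem of [Dirac, 1961] on simplicial vertices plays for chordal graphs.

**Lemma 2.3** *Let $T$ be the set of vertices that are a sink of at least one member of $[E]$. If $T$ is complete, then no line of $E$ has exactly one end in $T$.*

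**Proof.** Let $cl(v)$ consist of $v$ and the vertices adjacent to it. If $t\in T$ and $t-u\in E$, then $(\dagger)$, applied to a member with sink $t$, gives $cl(t)\subseteq cl(u)$. Any two vertices of $T$ are joined by a line, since each is a sink of some member. So $cl(t)$ is the same set $Z\supseteq T$ for all $t\in T$.

If the claim fails, some member $D$ has an arrow from some $t\in T$ to a vertex outside $T$. In a topological ordering of $D$, let $u$ be the last vertex outside $T$. It comes after $t$. It has a child, and all its children are in $T$, so $u\in Z$. Hence $t\to u\in D$, this edge is a line of $E$, and $Z\subseteq cl(u)$. The parents of $u$ in $D$ lie in $Z$ by $(\dagger)$, so $cl(u)=Z$.

Move $u$ to the end of the ordering and reverse the arrows out of $u$. Both ends of each reversed edge have the same set $cl$, so the edge lies in no v-structure, before or after. We obtain a member with sink $u$, although $u\notin T$. ∎

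The statement of the next lemma is known; see [Maathuis *et al.*, 2009]. The idea of peeling off sinks is that of [Dor and Tarsi, 1992].

**Lemma 2.4** *For every vertex $b$, the sets $pa_D(b)$ with $D\in[E]$ are exactly the sets $pa_E(b)\cup C$, where $C$ is a complete subset of $ne_E(b)$.*

**Proof.** Every parent set has this form by $(\dagger)$. For the converse, fix $C$, let $K=C\cup\{b\}$, and use induction on $|V|$.

Suppose that some member $D$ has a sink $v\notin K$. Then $v\notin pa_E(b)$. Let $D'$ be $D$ with $v$ deleted. By theorem 2.2, deleting $v$ from any member gives a DAG equivalent to $D'$, and any DAG equivalent to $D'$ becomes a member when $v$ is put back as a sink. So the essential graph of $D'$ is $E$ with $v$ deleted. Apply the induction hypothesis to it and put $v$ back.

Otherwise, the non-empty set $T$ of lemma 2.3 lies in the complete set $K$, so no line leaves $T$. Since lines join $b$ to all of $C$, we get $T=K$ and $ne_E(b)=C$. A member with sink $b$ then has the required parent set. ∎

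We also recover a familiar property of essential graphs [Andersson *et al.*, 1997].

**Corollary 2.5** *If $u-v\in E$, then $pa_E(u)=pa_E(v)$. Hence no arrow of $E$ joins the ends of a path of lines.*

**Proof.** Let $p\in pa_E(u)$. By $(\dagger)$, applied to a member containing $v\to u$, the vertex $p$ is adjacent to $v$. Take a member $D$ with $pa_D(v)=pa_E(v)\cup\{u\}$. It contains $p\to u\to v$, hence $p\to v$, so $p\in pa_E(v)$. The other inclusion is symmetric. The second claim follows because no vertex is its own parent. ∎

### 2.4 SCORING METRICS

As in [AW], we consider scores $\sum_v f(v,pa_D(v))$ that are constant on each class. For $a\notin P$, put
$$\delta(a,b,P)=f(b,P\cup\{a\})-f(b,P).$$
This is the change in score when $a\to b$ is added to a DAG in which $b$ has parent set $P$.

## 3 THE INCLUSION BOUNDARY NEIGHBOURHOOD

For essential graphs $E,E'$ on $V$, write $E'\in N^+(E)$, or equivalently $E\in N^-(E')$, if $I(E)\subset I(E')$ and no essential graph $E''$ satisfies $I(E)\subset I(E'')\subset I(E')$. The *inclusion boundary* of $E$ is $N(E)=N^+(E)\cup N^-(E)$.

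An arrow $x\to y$ of a DAG is *covered* if $pa(y)=pa(x)\cup\{x\}$. Such an arrow lies in no v-structure, before or after its reversal, so reversing it preserves the class.

Fix a DAG $G$. Call a vertex *late* in an ordering if it is an ancestor, in $G$, of an earlier vertex. An ordering without late vertices is topological for $G$. We shall reach one by repeatedly moving the first late vertex one place to the left.

**Lemma 3.1** *Let $y$ be the first late vertex of $\sigma$, let $x$ be the vertex just before it, and let $\sigma'$ result from exchanging them. Then $x$ is not late in $\sigma'$, and one of the following holds:*

(i) *$G_{\sigma'}=G_\sigma$;*

(ii) *$x\to y$ is a covered arrow of $G_\sigma$, and $G_{\sigma'}$ is obtained by reversing it and then removing zero or more arrows.*

**Proof.** All walks and ancestors are taken in $G$. Let $S$ be the set of vertices before $x$ in $\sigma$. Since $y$ is late, there is a directed path from $y$ to $S\cup\{x\}$; let $\pi$ be a shortest one. The vertex $x$ is not late, so it is not an ancestor of any vertex of $S\cup\{x\}$. Because of $\pi$, it is not an ancestor of $y$ either. In particular, $x$ is not late in $\sigma'$.

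Only the parents of $x$ and $y$ can differ between $G_\sigma$ and $G_{\sigma'}$. Call a walk *clean* if it is $S$-open and neither $x$ nor $y$ is an inner vertex. A clean walk stays open when $x$ or $y$ is added to $S$. Let $A$ and $B$ be the sets of vertices of $S$ joined by a clean walk to $x$ and to $y$, respectively.

Consider a walk that defines an arrow into $x$ or $y$ in either graph. Cutting it at all occurrences of $x$ and $y$ breaks it into clean pieces. If it starts at $q\in S$, its first piece shows that $q\in A\cup B$. So in both graphs
$$A\subseteq pa(x)\cap S\subseteq A\cup B,\qquad B\subseteq pa(y)\cap S\subseteq A\cup B. \tag{1}$$

If no clean walk joins $x$ and $y$, then none of these defining walks visits both. In both graphs we then have $pa(x)=A$ and $pa(y)=B$, which gives (i).

Otherwise, let $\omega$ be a clean walk between $x$ and $y$. Then $x\to y\in G_\sigma$ and $y\to x\in G_{\sigma'}$. We extend the clean walks as follows.

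- Take a clean walk from $q\in A$ to $x$ and continue along $\omega$. By $(*)$, both parts have an arrowhead at $x$. The result is $(S\cup\{x\})$-open, so $q\to y\in G_\sigma$.
- Take a clean walk from $q\in B$ to $y$ and continue along $\pi$. If $\pi$ ends at $x$, stop. If it ends in $S$, return along $\pi$ to $y$ and follow $\omega$ to $x$. The only new collider is the turning point in $S$, if any. The result is $S$-open, so $q\to x\in G_\sigma$.

Thus $pa(x)=A\cup B=pa(y)\setminus\{x\}$ in $G_\sigma$. Together with (1) for $G_{\sigma'}$, this gives (ii). ∎

**Theorem 3.2** (Meek's conjecture) *If $G,H$ are DAGs with $I(H)\subseteq I(G)$, then $H$ can be transformed into $G$ by removals of arrows and reversals of covered arrows.*

**Proof.** Take a topological ordering $\sigma$ of $H$. By lemma 2.1, removals lead from $H$ to $G_\sigma$. Apply lemma 3.1 as long as there is a late vertex. No exchange creates a new late vertex, and only late vertices move left. Each exchange moves a late vertex past one that is not late, so no pair is exchanged twice. The process therefore stops, at a topological ordering $\tau$ of $G$. By lemma 2.1, $G_\tau=G$. ∎

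**Corollary 3.3** *$E'\in N^+(E)$ if and only if removing one arrow from some member of $[E]$ gives a member of $[E']$.*

**Proof.** Removing an arrow creates no open walk, and it changes $I$ by lemma 2.1. So it enlarges $I$ strictly, whereas a covered reversal preserves $I$. If $E'\in N^+(E)$, the sequence of theorem 3.2 from a member of $[E]$ to a member of $[E']$ must then contain exactly one removal.

Conversely, theorem 3.2 shows that every strict enlargement of $I$ lowers the number of edges. So no class lies strictly between two DAGs that differ by one arrow. ∎

## 4 CONSTRUCTION OF THE INCLUSION BOUNDARY NEIGHBOURHOOD

Fix an essential graph $E$ and distinct vertices $a,b$. Let $N_{ab}(E)$ be the set of neighbours whose adjacencies differ from those of $E$ exactly at the pair $\{a,b\}$. For such a neighbour $E'$, let $O(E')$ be the set of v-structures present in $E'$ but not in $E$. Put
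$$W=\{h\in ne_E(b): h\text{ is adjacent to }a\},\qquad Y=\{h : a\to h\leftarrow b\in E\}.$$

When $a,b$ are non-adjacent and $F\subseteq ne_E(b)\setminus W$, put
$$O(a,b,F)=\{(b,\{a,t\}) : t\in pa_E(b)\cup F,\ t\text{ not adjacent to }a\}.$$
Let $G(a,b,F)$ be $E$ with $a\to b$ added and with the lines $t-b$, $t\in F$, directed towards $b$. Call the triple $(a,b,F)$ *admissible* if $W\cup F$ is complete and $G(a,b,F)$ has a consistent extension. For triples $(b,a,F)$, exchange $a$ and $b$ throughout, including in $W$.

**Theorem 4.1** (Main theorem)

(A) *$N(E)$ is the disjoint union of the sets $N_{ab}(E)$ over unordered pairs, and none of these sets is empty. The set $N_{ab}(E)$ lies in $N^+(E)$ if $a,b$ are adjacent, and in $N^-(E)$ otherwise. Each $E'\in N_{ab}(E)$ is determined by $O(E')$.*

(B) *Let $a\to b\in E$ or $a-b\in E$. The neighbours $E'\in N_{ab}(E)$ correspond bijectively to the complete subsets $C$ of $W$, through*
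$$O(E')=\{(h,\{a,b\}) : h\in Y\cup(W\setminus C)\}.$$
*The change in score is $-\delta(a,b,(pa_E(b)\cup C)\setminus\{a\})$.*

(C) *Let $a,b$ be non-adjacent. The sets $O(E')$ with $E'\in N_{ab}(E)$ are exactly the sets $O(a,b,F)$ and $O(b,a,F)$ of admissible triples. A triple $(a,b,F)$ is admissible if and only if $W\cup F$ is complete and meets every semi-directed path of $E$ from $b$ to $a$. The corresponding change in score is $\delta(a,b,pa_E(b)\cup W\cup F)$.*

The path criterion in (C) is due to [Chickering, 2002, theorem 15]; it is proved here along the way.

**Proof of (A).** By corollary 3.3, the neighbours are the classes obtained by removing an arrow from a member or adding one acyclically. This is possible for every pair, since a new arrow can be directed along a topological ordering. A removal destroys exactly the v-structures that use the removed edge. An addition destroys exactly those of the form $(h,\{a,b\})$. Neither set depends on the member, so $O(E')$ determines $E'$ by theorem 2.2. ∎

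### 4.1 REMOVAL OF AN ARROW OR A LINE

**Proof of (B).** By corollary 2.5, $W$ consists of the vertices $h$ with $a\to h-b$ if $a\to b\in E$, and of those with $a-h-b$ if $a-b\in E$. In the second case $W$ and $Y$ are symmetric in $a$ and $b$. So it suffices to consider members $D$ that contain $a\to b$.

Removing this arrow creates exactly the v-structures $(h,\{a,b\})$ for which $h$ is a common child of $a$ and $b$ in $D$. We claim that these children form the set $Y\cup(W\setminus C)$, where $C=W\cap pa_D(b)$.

The vertices of $Y$ are common children, and those of $C$ are not. If $h\in W\setminus C$, then $D$ contains $a\to b\to h$, hence $a\to h$. Finally, let $h\notin W$ be a common child, so that $b\to h\in E$. A line $a-h$ would give $b\to a\in E$ by corollary 2.5, which is false. So $h\in Y$, and the claim holds.

By lemma 2.4, $C$ is complete. Conversely, let $C\subseteq W$ be complete. Then $C\cup\{a\}$ is complete as well, and lemma 2.4 provides a member with $pa_D(b)=pa_E(b)\cup C\cup\{a\}$. Removing $a\to b$ from it gives the stated neighbour and change in score. Since $Y$ and $W$ are disjoint, distinct sets $C$ give distinct neighbours. ∎

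Taking $C=\emptyset$ and $C=\{h\}$ shows that $W$ indexes the v-structures created in some members but not in all. So (B) contains theorems 4.7, 4.8, 4.11 and 4.12 and corollary 4.9 of [AW].

### 4.2 ADDITION OF AN EDGE

**Proof of (C).** Suppose that $a\to b$ can be added to a member $D$ without creating a cycle. Then $W\subseteq pa_D(b)$: if $h\in W$ were a child of $b$, then $(\dagger)$ would force $h\to a$, and the new arrow would close a cycle. Hence
$$pa_D(b)=pa_E(b)\cup W\cup F \tag{2}$$
for some $F\subseteq ne_E(b)\setminus W$. The addition creates exactly the v-structures of $O(a,b,F)$ and changes the score as stated. The same holds with $a$ and $b$ exchanged. It remains to show that the following are equivalent:

1. $a\to b$ can be added acyclically to a member $D$ satisfying (2);
2. $(a,b,F)$ is admissible;
3. $W\cup F$ is complete and meets every semi-directed path of $E$ from $b$ to $a$.

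*1 implies 2.* The set $W\cup F$ is complete by lemma 2.4. The enlarged DAG contains all arrows of $G(a,b,F)$, and its v-structures, old and new, use only those arrows. So it is a consistent extension.

*2 implies 3.* Let $M$ be a consistent extension. Suppose that some semi-directed path of $E$ from $b$ to $a$ avoids $W\cup F$, and let $b=v_0,\dots,v_k=a$ be a shortest one. Since $M$ is acyclic and contains $a\to b$, there is a least $i$ with $v_i\leftarrow v_{i+1}$ in $M$. This edge is a line of $E$, and also of $G(a,b,F)$ because the path avoids $F$. So it lies in no v-structure of $M$.

If $i=0$, then $M$ contains $a\to b\leftarrow v_1$, so $v_1$ is adjacent to $a$ and lies in $W$, a contradiction. Hence $i>0$, and $v_{i-1},v_{i+1}$ are adjacent in $M$. An arrow $v_{i-1}\to v_i$ of $E$ would give $v_{i-1}\to v_{i+1}\in E$ by corollary 2.5, shortening the path. So $E$ contains $v_{i-1}-v_i-v_{i+1}$. By the same corollary, the edge between $v_{i-1}$ and $v_{i+1}$ is either a line of $E$ or the new edge. In the first case the path can be shortened, and in the second $v_i\in W$. Both are contradictions.

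*3 implies 1.* Lemma 2.4 provides a member $D$ satisfying (2). A directed path of $D$ from $b$ to $a$ would be semi-directed in $E$. It would then meet $W\cup F\subseteq pa_D(b)$ and produce a cycle in $D$. So there is no such path, and $a\to b$ can be added. ∎

We now compare (C) with theorem 4.15 of [AW]. For a non-empty set of new v-structures, that theorem asks for a consistent extension of the same graph, but requires only $F$ to be complete, rather than $W\cup F$. The necessity of its conditions follows from (C). They are not sufficient.

**Example 4.2** Let $E$ be the path $a-h-b-t$ and let $F=\{t\}$. Then $F$ is complete, and the DAG $M$ with arrows $a\to b$, $t\to b$, $a\to h$, $b\to h$ is a consistent extension of $G(a,b,F)$. But $a\perp t\mid\emptyset$ belongs to $I(M)$ and not to $I(E)$, so the class of $M$ is not in $N^-(E)$. Here $W\cup F=\{h,t\}$ is not complete.

For the empty set of new v-structures, [AW] add a line instead of an arrow. That case of their test is correct as it stands.

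**Corollary 4.3** *Let $a,b$ be non-adjacent. Some $E'\in N_{ab}(E)$ has $O(E')=\emptyset$ if and only if the graph $L$ obtained by adding $a-b$ to $E$ has a consistent extension.*

**Proof.** A DAG obtained from a member by adding this edge without creating a v-structure is a consistent extension of $L$. Conversely, let $M$ be a consistent extension of $L$, say with $a\to b$. Then $M$ is a consistent extension of $G(a,b,\emptyset)$, and $O(a,b,\emptyset)=\emptyset$. By (C), it suffices to show that $W$ is complete.

Suppose that $h,h'\in W$ are distinct and non-adjacent. In a member with $pa_D(b)=pa_E(b)$, both are children of $b$, so $(\dagger)$ gives $h\to a\leftarrow h'$. This v-structure is in $E$, hence in $M$. Acyclicity then forces $h\to b\leftarrow h'$ in $M$, a v-structure that $L$ does not have. ∎

## 5 APPLICATION TO LEARNING

The properties of the search space found in [AW] follow quickly. The space is connected, because by corollary 3.3 removing arrows one at a time links every class to the empty graph. By theorem 4.1, the neighbours can be listed from $E$ alone, and each is scored with two evaluations of $f$.

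A DAG representing a chosen neighbour is also easy to obtain. Direct the lines at $b$ according to the parent set used in section 4, find a consistent extension with the algorithm of [Dor and Tarsi, 1992], and remove or add $a\to b$. Converting this DAG into its essential graph is a separate, standard task. We do not revisit the shortcuts that [AW] give for it, such as their theorem 4.10.

The neighbourhood can be exponentially large. If $c\ge2$ vertices are pairwise joined by lines, then (B) gives $|N_{ab}(E)|\ge 2^{c-2}$ for any two of them.

## 6 CONCLUSION

The description of the inclusion boundary reduces to two facts. Moving the first late vertex one place to the left changes $G_\sigma$ by at most a covered reversal followed by removals. The possible parent sets of a vertex correspond to the complete sets of vertices joined to it by lines. The first fact proves Meek's conjecture, and the second turns it into conditions on the essential graph. Neither needs the graphoid axioms, chain components or chordality.

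## References

[Andersson *et al.*, 1997] S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25:505–541.

[Auvray and Wehenkel, 2002] V. Auvray and L. Wehenkel. On the construction of the inclusion boundary neighbourhood for Markov equivalence classes of Bayesian network structures. *Proc. UAI*. arXiv:1301.0553.

[Chickering, 2002] D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

[Dirac, 1961] G. A. Dirac. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg*, 25:71–76.

[Dor and Tarsi, 1992] D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.

[Kočka *et al.*, 2001] T. Kočka, R. R. Bouckaert and M. Studený. On characterizing inclusion of Bayesian networks. *Proc. UAI*. arXiv:1301.2282.

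[Lam *et al.*, 2022] W.-Y. Lam, B. Andrews and J. Ramsey. Greedy relaxations of the sparsest permutation algorithm. *Proc. UAI*. arXiv:2206.05421.

[Maathuis *et al.*, 2009] M. H. Maathuis, M. Kalisch and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37:3133–3164.

[Matzkevich and Abramson, 1993] I. Matzkevich and B. Abramson. Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. *Proc. UAI*.

[Meek, 1997] C. Meek. *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University.

[Peña, 2011a] J. M. Peña. Finding consensus Bayesian network structures. arXiv:1101.1715.

[Peña, 2011b] J. M. Peña. Towards optimal learning of chain graphs. arXiv:1109.5404.

[Raskutti and Uhler, 2018] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7:e183.

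[Solus *et al.*, 2021] L. Solus, Y. Wang and C. Uhler. Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*, 108. arXiv:1702.03530.

[Studený, 1998] M. Studený. Bayesian networks from the point of view of chain graphs. *Proc. UAI*.

[Studený, 2005] M. Studený. Characterization of inclusion neighbourhood in terms of the essential graph. *International Journal of Approximate Reasoning*, 38:283–309.

[Verma and Pearl, 1988] T. Verma and J. Pearl. Causal networks: semantics and expressiveness. *Proc. UAI*.

[Verma and Pearl, 1990] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *Proc. UAI*.
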